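\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\FF}{\mathcal{F}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\gr}{gr}
\DeclareMathOperator{\Imm}{Imm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\begin{document}
\begin{frontmatter}
\title{Horn's Inequalities and the Jordan Structure of Real Factors\\ of Positive Semidefinite Matrix Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Q(x)$ be a real $n\times n$ regular positive semidefinite matrix polynomial whose determinant is a square, so that
$$Q(x)=G(x)^TG(x)$$
for some real $n\times n$ matrix polynomial $G(x)$. We determine the Jordan structures that $G(x)$ can have. Consider a non-real eigenvalue at which the nonzero partial multiplicities $\mu_1\ge\mu_2\ge\cdots$ of $Q(x)$ all have the same parity. Then $G(x)$ can have partial multiplicities $\nu$ there if and only if $\mu$ is the spectrum of a sum of two real symmetric matrices with spectrum $\nu$, that is, if and only if $(\nu,\nu,\mu)$ satisfies Horn's conditions. For every mixed pattern of parities with even sum, there are $\mu$ for which these conditions are not sufficient. For some $\mu$, no system of linear inequalities describes the answer. We give a tableau rule that covers all cases, and an algorithm that constructs the factor.
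\end{abstract}

\begin{keyword}
Positive semidefinite matrix polynomial \sep Partial multiplicities \sep Horn's inequalities \sep Domino tableau
\MSC[2020] 47A68 \sep 15A21 \sep 15A42 \sep 05E05
\end{keyword}
\end{frontmatter}

\section{Introduction}

Hanselka and Sinn \cite{HS} proved that a real $n\times n$ regular symmetric positive semidefinite matrix polynomial $Q(x)$ can be written as
\begin{equation}\tag{$*$}\label{fact}
Q(x)=G(x)^TG(x),
\end{equation}
with $G(x)$ a real $n\times n$ matrix polynomial, exactly when $\det Q(x)$ is a square. We call such a $G(x)$ a \emph{real factor}. Gift and Woerdeman \cite{GW}, who were led to (\ref{fact}) by the real symmetric version of A.~Horn's eigenvalue problem, gave a constructive proof. They obtain one real factor from the Jordan form of a linearization of $Q(x)$, by way of a skew-symmetric solution of a modified algebraic Riccati equation.

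Unlike in the complex factorization $Q=G^*G$, the eigenvalues of a real factor and their algebraic multiplicities are determined by $Q$, since $\det G=\pm\sqrt{\det Q}$. Its Jordan structure is not. In this paper we ask which Jordan structures occur. The answer leads back to Horn's problem.

At a real eigenvalue the partial multiplicities of $G$ are half those of $Q$. Suppose $Q$ has partial multiplicities $\mu$ at a non-real eigenvalue. We show that those of $G$ range over a set $\FF(\mu)$ depending only on $\mu$, and that they can be chosen independently at different conjugate pairs. By the theorem of Green and Klein on Smith forms of products \cite{Klein}, each $\nu\in\FF(\mu)$ has a positive Littlewood--Richardson coefficient $c^\mu_{\nu\nu}$. By the work of Klyachko \cite{Klyachko} and Knutson and Tao \cite{KT}, this positivity is described by Horn's inequalities. It allows a product of two unrelated matrices with partial multiplicities $\nu$, whereas in (\ref{fact}) one matrix must be the transpose of the other. Our main result is that
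\begin{equation}\tag{$**$}\label{horn}
\FF(\mu)=\{\nu: c^\mu_{\nu\nu}>0\}\qquad\text{if all nonzero $\mu_i$ have the same parity,}
\end{equation}
and that no other pattern of parities with even sum guarantees this equality. For $\mu=(15,10,8,7,2)$ the set $\FF(\mu)$ even omits the midpoint of two of its elements.

To our knowledge these questions have not been treated in the literature. Hanselka and Sinn \cite[Theorem 4.1]{HS} match the factorizations of $Q$ with those of its Smith form, and we use their theorem on removing poles. Locally, our problem asks for the types of the Lagrangian submodules of a torsion module with a symmetric pairing. For alternating and Hermitian pairings over finite residue fields, Shen and Van Peski \cite{SVP} express the corresponding counts through Hall--Littlewood polynomials. Nikshych \cite[Theorem 5.12]{Nik} finds the types of the Lagrangian subgroups of a hyperbolic finite abelian group. This is the counterpart of the case in which every part of $\mu$ occurs an even number of times. Our proof of (\ref{horn}) uses the domino tableaux of Carr\'e and Leclerc \cite{CL}. For even parts, the inequalities we need are essentially those of Fomin, Fulton, Li and Poon \cite{FFLP}. For odd parts we need a sharper form of their key lemma, which we prove by the method of Lam, Postnikov and Pylyavskyy \cite{LPP}.

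In Section \ref{local} we solve the problem for formal power series by a tableau rule. Section \ref{sec:horn} compares this rule with Horn's inequalities, and Section \ref{main} contains the theorem for matrix polynomials. We close with an algorithm and examples.

\section{A Factorization Problem for Power Series}\label{local}

We identify partitions that differ by trailing zeros, and call the nonzero entries \emph{parts}. We write $\ell(\mu)$ for the number of parts, $|\mu|$ for their sum, and $\mu'$ for the conjugate partition. The partition $\mu\cup\mu$ repeats each part twice.

Let $\OO=\CC[[t]]$. A matrix $A\in\OO^{n\times n}$ with $\det A\ne0$ has \emph{type} $\mu$ if its Smith form is $\diag(t^{\mu_1},\dots,t^{\mu_n})$, up to order. Our aim in this section is to relate the types of $G$ and $G^TG$. The answer is phrased in terms of the following objects.

\begin{defn}
A \emph{paired tableau} of shape $\mu$ and weight $\nu$ is a filling of the Young diagram of $\mu$ with $2\nu_k$ entries $k$, for $k=1,2,\dots$, that increases weakly along rows and down columns and satisfies the following conditions. Here $d_k(j)$ is the number of entries $k$ in column $j$.
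\begin{enumerate}[label=(T\arabic*)]
\item $d_k(j)\le2$ for all $k$ and $j$.
\item For each $k$, the columns with $d_k(j)=1$ can be grouped into pairs of adjacent columns.
\item $\sum_{i\ge j}d_k(i)\ge\sum_{i\ge j}d_{k+1}(i)$ for all $k$ and $j$.
\end{enumerate}
We let $\FF(\mu)$ be the set of weights of paired tableaux of shape $\mu$.
\end{defn}

\noindent The two cells of a pair need not lie in the same row. For instance, the rows $111$, $12$, $2$ form a paired tableau of shape $(3,2,1)$ and weight $(2,1)$.

Put $\langle u,v\rangle=v^Tu$ on $\OO^n$. A \emph{lattice} is a submodule $\Lambda=G\OO^n$ with $G\in\OO^{n\times n}$ and $\det G\neq0$. Its \emph{cotype} is the type of $G$, and its \emph{Gram type} is the type of $G^TG$. By the Gram--Schmidt process, and because units of $\OO$ are squares,
\begin{equation}\label{diag}
\text{every symmetric matrix of type $\mu$ is congruent over $\OO$ to }\diag(t^{\mu_1},\dots,t^{\mu_n}).
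\end{equation}

Let $\Lambda$ have Gram type $\mu$, and put $V=\Lambda/t\Lambda$. Let $V_j$ be the image in $V$ of
$$\Lambda_j=\{u\in\Lambda:\langle u,\Lambda\rangle\subset t^j\OO\}.$$
In a basis given by (\ref{diag}), $V_j$ is spanned by the basis vectors with $\mu_i\ge j$. Hence $t^{-j}\langle u,v\rangle \bmod t$ defines a nondegenerate symmetric form on $\gr_jV=V_j/V_{j+1}$, a space of dimension $\#\{i\le n:\mu_i=j\}$. For a subspace $W\subset V$, let $\gr_jW$ be the image of $W\cap V_j$ in $\gr_jV$.

As in the classical theory of Hall polynomials \cite[Chapter II]{Mac}, we pass from $\OO^n$ to $\Lambda$ in small steps. A \emph{move} is a pair of integers $[a,b]$ with $a\ge0$ and $b\in\{a+1,a+2\}$. It \emph{starts} at $a$ and \emph{ends} at $b$. A \emph{short} move $[a,a+1]$ raises two entries of $(\mu_1,\dots,\mu_n)$ from $a$ to $a+1$. A \emph{long} move $[a,a+2]$ raises one entry from $a$ to $a+2$. In either case the diagram gains a cell in column $a+1$ and a cell in column $b$. A list of moves is \emph{applicable} to $\mu$ if its moves can be performed simultaneously on disjoint sets of entries. Comparing both coordinates orders the moves linearly:
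$$[0,1]<[0,2]<[1,2]<[1,3]<\cdots.$$

Given $W\subset V$, decompose $\gr_jV$ as an orthogonal sum of
\begin{enumerate}[label=(\alph*)]
\item lines spanned by vectors of square $1$ in $\gr_jW$,
\item lines spanned by vectors of square $1$ orthogonal to $\gr_jW$,
\item planes with a basis $e,f$ with Gram matrix $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$,
\end{enumerate}
so that $\gr_jW$ is spanned by the vectors in (a) and the vectors $f$. The number of planes is the dimension of the radical of $\gr_jW$. The \emph{moves of $W$} consist, for every $j$, of one long move starting at $j$ for each line (b) and one short move starting at $j$ for each plane (c). They are applicable to $\mu$, and $\dim\gr_jV-\dim\gr_jW$ of them start at $j$.

\begin{lem}\label{step}
Let $t\Lambda\subset\Gamma\subset\Lambda$ be lattices and $W=\Gamma/t\Lambda$. The Gram type of $\Gamma$ is obtained from that of $\Lambda$ by applying the moves of $W$. Moreover, for the subspace $Z=t\Lambda/t\Gamma$ of $\Gamma/t\Gamma$, the dimension of $\gr_jZ$ is the number of these moves that end at $j$.
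\end{lem}
\begin{proof}
Let $B_j$ be the Gram matrix of the above basis of $\gr_jV$. Lift this basis to $\Lambda_j$, in such a way that the vectors in $\gr_jW$ have lifts whose residues lie in $W$. Together the lifts form a basis of $\Lambda$. In its Gram matrix, the $(i,j)$ block is divisible by $t^{\max(i,j)}$, and the $j$th diagonal block is $t^jB_jC_j$ with $C_j\equiv I \bmod t$.

Apply block Gram--Schmidt, beginning with the smallest index. A vector of block $j$ is changed by vectors of blocks $i<j$ with coefficients divisible by $t^{j-i}$. It therefore stays in $\Lambda_j$ and keeps its residue in $V$. Then change the basis of each block by $C_j^{-1/2}$, which also preserves residues. The Gram matrix is now $\bigoplus_jt^jB_j$.

We obtain a basis of $\Gamma$ by multiplying the vectors in (b) and the vectors $e$ by $t$. Its Gram matrix has blocks $t^j$, $t^{j+2}$ and $t^{j+1}\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$ in the cases (a), (b) and (c). The residues of the multiplied vectors form a basis of $Z$. Both claims follow.
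\end{proof}

\begin{lem}\label{trans}
Let $Z\subset V$ and $z_j=\dim\gr_jZ$. Fix a list of moves applicable to $\mu$, of which $q_j$ start at $j$. There is a subspace $W\subset V$ with these moves and with $W\cap Z=0$ if and only if
\begin{equation}\label{tails}
\sum_{i\ge j}z_i\le\sum_{i\ge j}q_i\qquad\text{for all }j\ge0.
\end{equation}
\end{lem}
\begin{proof}
If $W$ exists, then $Z\cap V_j$ injects into $V_j/(W\cap V_j)$, which gives (\ref{tails}).

Conversely, choose subspaces $W^j\subset\gr_jV$ giving the required moves. Suppose that $W^j\cap\gr_jZ\neq0$ and $W^j+\gr_jZ\ne\gr_jV$. Pick a non-isotropic vector $a$ that lies outside $W^j+\gr_jZ$ and is not orthogonal to $W^j\cap\gr_jZ$. Reflecting $W^j$ in $a^\perp$ preserves its moves and replaces the intersection by the smaller space $W^j\cap\gr_jZ\cap a^\perp$. Thus we may assume that $N_j=W^j\cap\gr_jZ$ has dimension $\max(0,z_j-q_j)$.

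Identify $V$ with $\bigoplus_j\gr_jV$ so that $V_j=\bigoplus_{i\ge j}\gr_iV$ and $Z=\bigoplus_j\gr_jZ$. Put $Y_j=\bigoplus_{i\ge j}\gr_iV/W^i$. By descending induction on $j$ we define a surjection $\phi:V_j\to Y_j$ that is injective on $Z\cap V_j$. On $\gr_jV$, let $\phi$ be the quotient map plus a map into $Y_{j+1}$ that sends $N_j$ injectively into a complement of $\phi(Z\cap V_{j+1})$. This is possible because the complement has dimension $\sum_{i>j}(q_i-z_i)\ge\dim N_j$ by (\ref{tails}). Now $W=\ker\phi$ satisfies $\gr_jW=W^j$ and $W\cap Z=0$.
\end{proof}

\begin{defn}
Let $\nu$ be a partition and $r=\nu_1$. A \emph{schedule} of weight $\nu$ is an array of moves $\delta(k,s)$, indexed by $k\ge1$ and $r-\nu_k<s\le r$. We call $k$ the \emph{row} and $s$ the \emph{step}, and require the following.
\begin{enumerate}[label=(S\arabic*)]
\item $\delta(k,s)\ge\delta(k+1,s)$.
\item The end of $\delta(k,s)$ is at most the start of $\delta(k,s+1)$.
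\item Beginning with $n$ zeros, the moves of each step are applicable to the result of the previous steps.
\end{enumerate}
\end{defn}

\begin{prop}\label{sched}
There is a lattice in $\OO^n$ of cotype $\nu$ and Gram type $\mu$ if and only if there is a schedule of weight $\nu$ with final result $\mu$.
\end{prop}
\begin{proof}
Step $s$ has $p_s=\nu'_{r+1-s}$ moves. A lattice $\Lambda$ has cotype $\nu$ if and only if there is a chain
$$\OO^n=\Lambda^0\supset\Lambda^1\supset\cdots\supset\Lambda^r=\Lambda,\qquad t\Lambda^{s-1}\subset\Lambda^s,\qquad\dim\Lambda^{s-1}/\Lambda^s=p_s,$$
in which multiplication by $t$ maps $\Lambda^{s-1}/\Lambda^s$ injectively into $\Lambda^s/\Lambda^{s+1}$ for $1\le s<r$. Indeed, given $\Lambda$ we take $\Lambda^s=\{u\in\OO^n:t^{r-s}u\in\Lambda\}$. Conversely, injectivity forces this formula, and then the $p_s$ determine the cotype.

Injectivity means that the subspaces $Z=t\Lambda^{s-1}/t\Lambda^s$ and $W=\Lambda^{s+1}/t\Lambda^s$ of $\Lambda^s/t\Lambda^s$ meet trivially. List the moves of each inclusion in decreasing order, so that (S1) holds. By Lemma \ref{step}, condition (\ref{tails}) for $Z$ and $W$ says that the $k$th largest end in step $s$ is at most the $k$th largest start in step $s+1$. This is (S2). Hence every chain gives a schedule. Conversely, Lemma \ref{trans} builds a chain from a schedule one step at a time, starting with $Z=0$.
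\end{proof}

\begin{prop}\label{tab}
Let $\ell(\mu)\le n$. Schedules of weight $\nu$ with final result $\mu$ correspond bijectively to paired tableaux of shape $\mu$ and weight $\nu$.
\end{prop}
\begin{proof}
Given an array of moves, let $d_k(j)$ be the number of cells that row $k$ adds to column $j$. Condition (S2) says that the moves of row $k$ occupy disjoint sets of columns, from left to right. Such rows correspond bijectively to sequences $d_k$ with sum $2\nu_k$ that satisfy (T1) and (T2). The move $\delta(k,r+1-i)$ supplies cells $2i-1$ and $2i$ of its row, counted from the right. So (S1) is equivalent to (T3).

The $d_k$ come from a filling of a Young diagram, weakly increasing in rows and columns, exactly when
\begin{equation}\label{partial}
w_1+\cdots+w_k\ge0\quad\text{for all }k\text{ and all }j\ge1,\qquad\text{where }w_k=d_k(j)-d_k(j+1).
\end{equation}
It remains to compare (\ref{partial}) with (S3). Zero entries are never created, and $\mu'_1\le n$ of them are used in total, so they impose no condition. Fix $j\ge1$. Then $w_k$ is the number of entries $j$ created by row $k$ minus the number that it uses.

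Let $\theta_k$ be the first step at which row $k$ has a move ending above $j$, or $r+1$ if there is none. By (S1), $\theta_1\le\theta_2\le\cdots$. By (S2), row $k$ can create entries $j$ only at step $\theta_k-1$, and can use them only at step $\theta_k$. So the number of entries $j$ present after step $s-1$, less the number used in step $s$, is
\begin{equation}\label{groups}
\sum_{k:\ \theta_k\le s}w_k .
\end{equation}
Thus (S3) is equivalent to the nonnegativity of the sums (\ref{groups}) for $s\le r+1$, and (\ref{partial}) implies (S3).

For the converse, suppose $k<l$, $\theta_k=\theta_l=s$ and $w_k<0$. We claim that $w_l\le0$. The move $\delta(k,s)$ starts at $j$, and $\delta(l,s)\le\delta(k,s)$ ends above $j$. If $\delta(l,s)=[j-1,j+1]$, then $w_l=0$. Otherwise $\delta(l,s)$ starts at $j$ and uses at least as many entries as $\delta(k,s)$. If in addition $\delta(l,s-1)$ ends at $j$, then so does $\delta(k,s-1)\ge\delta(l,s-1)$, which creates at least as many entries. Hence $w_l\le w_k<0$, proving the claim.

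So, over a run of indices with the same $\theta_k$, the partial sums in (\ref{partial}) first rise weakly and then fall weakly. They are therefore bounded below by the smaller of two consecutive sums (\ref{groups}). Hence (S3) implies (\ref{partial}).
\end{proof}

\noindent Combining (\ref{diag}) with Propositions \ref{sched} and \ref{tab} solves the local problem.

\begin{thm}\label{rule}
A symmetric matrix $A\in\OO^{n\times n}$ of type $\mu$ can be written as $G^TG$, with $G\in\OO^{n\times n}$ of type $\nu$, if and only if $\nu\in\FF(\mu)$.
\end{thm}

\section{Horn's Inequalities}\label{sec:horn}

We now compare $\FF(\mu)$ with the set of $\nu$ for which $c^\mu_{\nu\nu}>0$. Recall that $s_\alpha s_\beta=\sum_\gamma c^\gamma_{\alpha\beta}s_\gamma$, where the $s_\gamma$ are Schur functions, and that $c^\gamma_{\alpha\beta}=c^{\gamma'}_{\alpha'\beta'}$. Write $[m]=\{1,\dots,m\}$. For a set $I=\{i_1<\dots<i_p\}$ of positive integers, put
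$$\pi(I)=(i_p-p,\dots,i_1-1),\qquad \gamma_I=\sum_{i\in I}\gamma_i.$$
We begin with three known results.

\begin{thm}[{\cite{Klein,Klyachko,KT}; see \cite{Fulton} for (a) and \cite[Theorem 2.8]{Paradan} for (b)}]\label{known}
Let $\alpha,\beta,\gamma$ be partitions.
\begin{enumerate}[label=(\alph*)]
\item Suppose each has at most $n$ parts. The following are equivalent: $c^\gamma_{\alpha\beta}>0$; there are Hermitian (equivalently, real symmetric) $n\times n$ matrices with spectra $\alpha$ and $\beta$ whose sum has spectrum $\gamma$; there are matrices in $\OO^{n\times n}$ of types $\alpha$ and $\beta$ whose product has type $\gamma$.
\item Suppose $\ell(\alpha),\ell(\beta)\le m$ and $\ell(\gamma)\le2m$. Then $c^\gamma_{\alpha\beta}>0$ if and only if $|\gamma|=|\alpha|+|\beta|$ and
$$\gamma_K\ge\alpha_I+\beta_J$$
for all $I,J\subset[m]$ and $K\subset[2m]$ with $|K|=|I|+|J|$ and $c^{\pi(K)}_{\pi(I)\pi(J)}>0$.
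\end{enumerate}
\end{thm}

\noindent In \cite{Paradan} the sets $I$ and $J$ are proper subsets and the interlacing inequalities are listed separately. The latter are among the inequalities above, and properness can be arranged by increasing $m$.

A \emph{domino tableau} is a tiling of a Young diagram by dominoes with positive integer labels, increasing weakly along rows and strictly down columns. It has weight $\nu$ if $\nu_k$ dominoes have label $k$. Read the columns downwards, from the rightmost to the leftmost, reading a horizontal domino in its left column only. The tableau is \emph{Yamanouchi} if, for every $k$, each initial segment of this word has at least as many letters $k$ as letters $k+1$. Let $y^\mu_\nu$ be the number of Yamanouchi domino tableaux of shape $\mu$ and weight $\nu$.

\begin{thm}[Littlewood; Carr\'e and Leclerc \cite{CL}]\label{CL}
The coefficient of $s_\mu$ in $s_\nu(x_1^2,x_2^2,\dots)$ is $\pm y^\mu_\nu$. If $\ell(\mu)\le 2m$ and the numbers $\mu_i+2m-i$, $i\in[2m]$, consist of $2(\alpha_a+m-a)$ and $2(\beta_a+m-a)+1$, $a\in[m]$, for partitions $\alpha,\beta$ with at most $m$ parts, then $y^\mu_\nu=c^\nu_{\alpha\beta}$.
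\end{thm}

\noindent The standard involution on symmetric functions gives $y^{\mu'}_{\nu'}=y^\mu_\nu$.

For the third result, let $h_k$ be the complete symmetric functions, with $h_k=0$ for $k<0$. Given nonnegative integers $a_1\le\dots\le a_N$ and $b_1\le\dots\le b_N$, consider the matrix $(h_{b_j-a_i})$. Represent its rows and its columns by points on two parallel lines, in order from left to right. A \emph{matching} joins these $2N$ points in pairs by disjoint arcs between the lines. A red and blue coloring of the points is \emph{compatible} with a matching if arcs with both ends on one line join different colors, and arcs between the lines join equal colors.

\begin{thm}[{Haiman \cite{Haiman}, Rhoades and Skandera \cite{RS}; see \cite[Theorems 6, 8, 9]{LPP}}]\label{TL}
To each matching $\tau$ one can attach a nonnegative combination $\Imm_\tau$ of Schur functions with the following property. For every coloring with equally many red rows and red columns, the product of the red minor and the blue minor is the sum of $\Imm_\tau$ over the matchings compatible with the coloring.
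\end{thm}

The next lemma is the key step. Its case $p=q$ is Lemma 1.18 of \cite{FFLP}. For odd partial multiplicities we need the gain $e$ that appears when $p$ and $q$ differ.

\begin{lem}\label{key}
Let $I,J$ be sets of $p$ and $q$ positive integers, and suppose $c^\kappa_{\pi(I)\pi(J)}>0$. Put
$$L=\{2i-1:i\in I\}\cup\{2j:j\in J\},\qquad e=\max(p-q-1,\ q-p).$$
There is a set $M\subset L$ with $|M|=e$ such that $M-1$ is disjoint from $L\cup\{0\}$ and
$$c^{2\kappa\cup2\kappa}_{\pi(I^*)\pi(J^*)}>0,\qquad\text{where }I^*=L\cup(M-1),\quad J^*=L\setminus M.$$
\end{lem}
\begin{proof}
For sets $R,C$ of equal size let $\Delta(R,C)=\det(h_{b-a})_{a\in R,\,b\in C}$. This is unchanged when $R$ and $C$ are shifted together. If $C$ consists of $u$ positive integers, then $\Delta([u],C)=s_{\pi(C)}$ by the Jacobi--Trudi formula.

The partition of the set $(2I-1)\cup2I$ is $2\pi(I)\cup2\pi(I)$, and similarly for $J$. Replacing each Hermitian matrix $A$ in Theorem \ref{known}(a) by $2A\oplus2A$, we see that $s_{2\kappa\cup2\kappa}$ occurs in
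$$\Delta\big(\{0,\dots,2p-1\},\,(2I-2)\cup(2I-1)\big)\ \Delta\big([2q],\,(2J-1)\cup2J\big).$$
These are complementary minors of a matrix as in Theorem \ref{TL}. If $L=\{l_1<l_2<\cdots\}$, its columns have labels
$$l_1-1,\ l_1,\ l_2-1,\ l_2,\ \dots$$
in this order. Its row labels are $\{0,\dots,2p-1\}$ together with $[2q]$. Choose a matching $\tau$, compatible with this coloring, such that $s_{2\kappa\cup2\kappa}$ occurs in $\Imm_\tau$.

Two rows with the same label are joined to each other by $\tau$. Otherwise some compatible coloring would give them the same color, so the product of minors would vanish, and hence so would $\Imm_\tau$. The positive labels that occur only once all belong to the same minor, so no two of these rows are joined to each other.

We now choose a new coloring. Give each repeated row label one red and one blue copy. Color row $0$, if present, blue, and color all remaining rows red. A column joined to a row receives the color of that row. Since arcs do not cross, an arc between two columns joins an even position to an odd position; color the even end red and the odd end blue. This coloring is compatible with $\tau$.

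If row $0$ is joined to a column, then the columns to the left of that one are matched among themselves, so it is in an odd position. Hence every blue column is in an odd position. Let $M$ be the set of $l\in L$ whose odd-position column, with label $l-1$, is red.

The red rows have labels $1,\dots,\max(2p-1,2q)$, and there are $p+q+e$ of them. Thus $|M|=e$. The blue row labels form an initial segment of $0,1,2,\dots$. By Theorem \ref{TL}, $s_{2\kappa\cup2\kappa}$ occurs in the product of the red and blue minors. In particular the red minor is nonzero, so its column labels are distinct and positive. The red minor is therefore $s_{\pi(I^*)}$, and the blue minor, after a shift by one, is $s_{\pi(J^*)}$.
\end{proof}

For a partition $\mu$, put $\rho_i=\lceil\mu_i/2\rceil$ and $\sigma_i=\lfloor\mu_i/2\rfloor$, and define
\begin{equation}\label{ab}
\alpha=(\rho_1,\rho_3,\rho_5,\dots),\qquad\beta=(\sigma_2,\sigma_4,\sigma_6,\dots).
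\end{equation}

\begin{lem}\label{halve}
Suppose $\ell(\mu),\ell(\nu)\le2m$ and $\mu_1,\dots,\mu_{2m}$ all have the same parity. If $c^{\nu\cup\nu}_{\rho\sigma}>0$, then $c^\nu_{\alpha\beta}>0$.
\end{lem}
\begin{proof}
Let $\epsilon\in\{0,1\}$ be the common parity. We verify the conditions of Theorem \ref{known}(b). First, $|\alpha|+|\beta|=|\mu|/2=|\nu|$. Next let $I,J,K$ be as in that theorem, and apply Lemma \ref{key} with $\kappa=\pi(K)$. Then $I^*,J^*\subset[2m]$. The set $K^*=(2K-1)\cup2K$ has $|I^*|+|J^*|$ elements, and $\pi(K^*)=2\kappa\cup2\kappa$. So Theorem \ref{known}(b), applied to $c^{\nu\cup\nu}_{\rho\sigma}$, gives
$$2\nu_K=(\nu\cup\nu)_{K^*}\ge\rho_{I^*}+\sigma_{J^*}=\tfrac12(\mu_{I^*}+\mu_{J^*})+\epsilon e\ge\mu_L+\epsilon e.$$
On the other hand, $2(\alpha_I+\beta_J)=\mu_L+\epsilon(p-q)$. Since $e\ge p-q-1$, we obtain
$$2(\nu_K-\alpha_I-\beta_J)\ge-1.$$
The left side is an even integer, so it is nonnegative.
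\end{proof}

\begin{lem}\label{double}
For all partitions $\mu$ and $\nu$, if $c^\mu_{\nu\nu}>0$, then $c^{\nu\cup\nu}_{\rho\sigma}>0$.
\end{lem}
\begin{proof}
Take Hermitian $A,B$ with spectrum $\nu$ such that $A+B$ has spectrum $\mu$, and set
$$X_\pm=\begin{bmatrix}A^{1/2}\\ \pm B^{1/2}\end{bmatrix}.$$
Then $X_\pm^*X_\pm=A+B$ and $X_+X_+^*+X_-X_-^*=2A\oplus2B$. Hence $c^{2\nu\cup2\nu}_{\mu\mu}>0$. Lemma \ref{halve}, applied to $2\mu$ and $2\nu$, now shows that
$$c^{2\nu}_{(\mu_1,\mu_3,\dots)\,(\mu_2,\mu_4,\dots)}>0.$$
The same conclusion holds for $\mu'$ and $\nu'$, since $c^{\mu'}_{\nu'\nu'}>0$. The conjugates of $2\nu'$, $(\mu'_1,\mu'_3,\dots)$ and $(\mu'_2,\mu'_4,\dots)$ are $\nu\cup\nu$, $\rho$ and $\sigma$, which gives the claim.
\end{proof}

\begin{lem}\label{yam}
If $y^\mu_\nu>0$, then $\nu\in\FF(\mu)$.
\end{lem}
\begin{proof}
Take a Yamanouchi domino tableau and write each label in both cells of its domino. A column meets at most one domino with a given label, so (T1) and (T2) hold. Let $a_i$ and $b_i$ be the left columns of the $i$th dominoes from the right with labels $k$ and $k+1$, respectively. The Yamanouchi condition gives $a_i\ge b_i$. For (T3) we need the same inequality for their right columns.

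This can fail only if $a_i=b_i=j$, with the first domino vertical and the second horizontal. In that case the two cells to the right of the vertical domino lie above the horizontal one, so both have label $k$. They form a vertical domino, and $a_{i-1}=j+1$. But $b_{i-1}\ge j+2$, a contradiction.
\end{proof}

\noindent We can now prove (\ref{horn}), together with its conjugate version.

\begin{thm}\label{hornthm}
Let $\mu$ and $\nu$ be partitions with $|\mu|=2|\nu|$.
\begin{enumerate}[label=(\alph*)]
\item If $\nu\in\FF(\mu)$, then $c^\mu_{\nu\nu}>0$. If $c^\mu_{\nu\nu}$ is odd, then $\nu\in\FF(\mu)$.
\item If all parts of $\mu$ have the same parity, then, with $\alpha,\beta$ as in (\ref{ab}),
$$\nu\in\FF(\mu)\iff c^\mu_{\nu\nu}>0\iff c^\nu_{\alpha\beta}>0.$$
\item If all parts of $\mu'$ have the same parity, then $\nu\in\FF(\mu)$ if and only if $c^\mu_{\nu\nu}>0$.
\end{enumerate}
\end{thm}
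\begin{proof}
(a) The first statement follows from Theorems \ref{rule} and \ref{known}(a), since $G$ and $G^T$ have the same type. As $s_\nu^2\equiv s_\nu(x_1^2,x_2^2,\dots)\bmod2$, we have $c^\mu_{\nu\nu}\equiv y^\mu_\nu \bmod 2$. Lemma \ref{yam} gives the second statement.

(b) If the parts are even, take any even number $2m\ge\ell(\mu)$. If they are odd, then $\ell(\mu)$ is even and we take $2m=\ell(\mu)$. In both cases the two partitions in Theorem \ref{CL} are those of (\ref{ab}), in some order. Thus $y^\mu_\nu=c^\nu_{\alpha\beta}$.

If $c^\mu_{\nu\nu}>0$, then $\ell(\nu)\le\ell(\mu)$, and Lemmas \ref{double} and \ref{halve} give $c^\nu_{\alpha\beta}>0$. This implies $\nu\in\FF(\mu)$ by Lemma \ref{yam}, which in turn implies $c^\mu_{\nu\nu}>0$ by (a).

(c) If $c^\mu_{\nu\nu}>0$, the proof of (b) applied to $\mu'$ and $\nu'$ gives $y^\mu_\nu=y^{\mu'}_{\nu'}>0$. Now use Lemma \ref{yam} and (a).
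\end{proof}

\noindent In particular, for arbitrary $\mu$ we have $c^\mu_{\nu\nu}>0$ if and only if $2\nu\in\FF(2\mu)$. Next we show that (b) extends to no other pattern of parities.

\begin{thm}\label{sharp}
Let $\epsilon_1,\dots,\epsilon_n\in\{0,1\}$ have even sum and not be all equal. There are a partition $\mu$ with $n$ parts, $\mu_i\equiv\epsilon_i\bmod2$, and a partition $\nu\notin\FF(\mu)$ with $c^\mu_{\nu\nu}>0$.
\end{thm}
\begin{proof}
Pick $k$ with $\epsilon_k\ne\epsilon_{k+1}$. For $0\le i\le n$ choose $v_i\equiv\epsilon_1+\dots+\epsilon_i\bmod2$, with $v_k\in\{2,3\}$ and all other $v_i\in\{0,1\}$. Then $v_0=v_n=0$ and $v_{k-1}+v_{k+1}=1$. Put
$$\nu_i=4(n+1-i),\qquad\mu_i=2\nu_i-v_i+v_{i-1}\qquad(1\le i\le n).$$
Fill row $i$ of the skew diagram $\mu/\nu$ with $v_{i-1}$ entries $i-1$ followed by $\nu_i-v_i$ entries $i$. This is a Littlewood--Richardson tableau of weight $\nu$, so $c^\mu_{\nu\nu}>0$.

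Suppose $\nu\in\FF(\mu)$. By Theorem \ref{rule} and the Smith form of $G$, there is a symmetric $B\in GL_n(\OO)$ such that $DBD$ has type $\mu$, where $D=\diag(t^{\nu_1},\dots,t^{\nu_n})$. Let $B_i$ be $B$ with its first $i$ rows and columns deleted. The least order of a minor of $DBD$ of size $n-i$ is
$$\sum_{j>i}\mu_j=2\sum_{j>i}\nu_j+v_i.$$
Every such minor other than the trailing principal one has order at least $2\sum_{j>i}\nu_j+4$. Hence $\det B_i$ has order $v_i$.

Since $B$ is symmetric, the Desnanot--Jacobi identity for $B_{k-1}$ reads
$$\det B_{k-1}\,\det B_{k+1}=\varphi\det B_k-\psi^2$$
for certain minors $\varphi$ and $\psi$. The left side has order $1$, and $\det B_k$ has order at least $2$. So $\psi^2$ has order $1$, which is impossible.
\end{proof}

\section{Jordan Structure of the Real Factors}\label{main}

The \emph{partial multiplicities} of a regular matrix polynomial at $\lambda\in\CC$ are its type with respect to $t=x-\lambda$. They form the empty partition unless $\lambda$ is an eigenvalue. To pass from power series to polynomials we use the following result.

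\begin{thm}[{\cite[Theorem 2.6]{HS}}]\label{poles}
Let $\mathcal A$ be a ring with $\RR[x]\subset\mathcal A\subset\RR(x)$. If $H\in\mathcal A^{n\times n}$ and $H^TH$ is polynomial, then there is $E\in\mathcal A^{n\times n}$ with $E^TE=I$ such that $EH$ is polynomial.
\end{thm}

\begin{thm}\label{global}
Let $Q(x)$ be a real $n\times n$ regular symmetric positive semidefinite matrix polynomial whose determinant is a square. Denote its partial multiplicities at $\lambda$ by $\mu(\lambda)$. Given partitions $\nu(\lambda)$, $\lambda\in\CC$, there is a real factor of $Q(x)$ with these partial multiplicities if and only if
\begin{enumerate}[label=(\roman*)]
\item $2\nu(\lambda)=\mu(\lambda)$ for real $\lambda$, and
\item $\nu(\bar\lambda)=\nu(\lambda)\in\FF(\mu(\lambda))$ for non-real $\lambda$.
\end{enumerate}
At a non-real $\lambda$ where all parts of $\mu(\lambda)$ have the same parity, or all parts of $\mu(\lambda)'$ do, the condition $\nu(\lambda)\in\FF(\mu(\lambda))$ is equivalent to $c^{\mu(\lambda)}_{\nu(\lambda)\nu(\lambda)}>0$.
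\end{thm}
\begin{proof}
The last statement follows from Theorem \ref{hornthm}. Let $G$ be a real factor. Then (ii) follows from Theorem \ref{rule}. At a real $\lambda$, the Smith form of $G$ over $\RR[[t]]$ shows that $Q$ has the same type as $DBD$, where $D=\diag(t^{\nu_i(\lambda)})$ and $B(0)$ is positive definite. The trailing principal minors of $B$ are units. So the least order of a minor of $DBD$ of size $i$ is twice the sum of the $i$ smallest exponents of $D$, which gives (i).

Conversely, assume (i) and (ii). Let $G_0$ be any real factor \cite{HS,GW}, and let $\lambda_1,\dots,\lambda_k$ be the eigenvalues of $Q$ in the open upper half-plane. By Theorem \ref{rule} there are matrices $G_j$ over $\CC[[x-\lambda_j]]$ of type $\nu(\lambda_j)$ with $G_j^TG_j=Q$. Then $U_j=G_jG_0^{-1}$ is orthogonal over the field of Laurent series at $\lambda_j$. After changing the sign of a row of $G_j$ if necessary, $\det U_j=1$. By the Cartan--Dieudonn\'e theorem,
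$$U_j=R(u_{j1})\cdots R(u_{jN}),\qquad R(u)=I-\frac{2uu^T}{u^Tu},$$
with $N$ even. By inserting pairs of equal reflections we may use the same $N$ for all $j$. By scaling we may take the $u_{ji}$ to be vectors of power series.

Using Hermite interpolation at the points $\lambda_j$ and $\bar\lambda_j$, choose real polynomial vectors $u_i$ that agree with $u_{ji}$ to high order at $\lambda_j$, for every $j$. The matrix $U=R(u_1)\cdots R(u_N)$ is real, rational and orthogonal. It is bounded on $\RR$, so it has no real poles. If the order of agreement is high enough, then $UU_j^{-1}$ is a power series with value $I$ at $\lambda_j$.

Thus $H=UG_0=(UU_j^{-1})G_j$ has no pole at $\lambda_j$ and has type $\nu(\lambda_j)$ there. The same holds at $\bar\lambda_j$, because $H$ is real. Also $H^TH=Q$. Apply Theorem \ref{poles} to the ring of real rational functions with no poles at eigenvalues of $Q$. Neither $E$ nor $E^{-1}=E^T$ has a pole at these points. Hence $G=EH$ is a real factor with the prescribed partial multiplicities at the non-real eigenvalues. Those at the real eigenvalues are forced, as shown above.
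\end{proof}

Theorem \ref{global} can also be read as a statement about the modified algebraic Riccati equation
$$XSX-XR+R^TX+P=0$$
that Gift and Woerdeman \cite{GW} attach to a polynomial $Q$ of degree $2m$ with $Q(0)=I$. Its real skew-symmetric solutions $X$ correspond to the real factors with $G(0)=I$, and $R-SX$ is a block companion matrix of $x^mG(1/x)$. So the theorem, applied to $x^{2m}Q(1/x)$, lists the Jordan forms of the closed-loop matrices $R-SX$.

\section{Algorithm}

The proofs of Theorems \ref{rule} and \ref{global} give the following construction.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1} Real Factor with Prescribed Jordan Structure
\smallskip\hrule\smallskip
\noindent\textbf{Input:} $Q(x)$ as in Theorem \ref{global}, and a partition $\nu(\lambda_j)$ for each eigenvalue $\lambda_j$ in the open upper half-plane.
\begin{enumerate}[label=\arabic*.]
\item For each $j$, look for a paired tableau of shape $\mu(\lambda_j)$ and weight $\nu(\lambda_j)$. If one is missing, stop: there is no such factor.
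\item Convert each tableau into a schedule by Proposition \ref{tab}, and each schedule into a lattice by Proposition \ref{sched}.
\item Using (\ref{diag}), find a basis $G_j$ of the $j$th lattice with $G_j^TG_j=Q$.
\item Compute a real factor $G_0$ by the algorithm of \cite{GW}.
\item Write each $G_jG_0^{-1}$ as a product of reflections, and interpolate to obtain $U$ as in the proof of Theorem \ref{global}.
\item Remove the poles of $UG_0$ by Theorem \ref{poles}.
\end{enumerate}
\textbf{Output:} A real factor $G(x)$ with partial multiplicities $\nu(\lambda_j)$ at $\lambda_j$ and $\bar\lambda_j$.
\smallskip\hrule\medskip

\subsection{Examples}

In each example, $q=x^2+1$ and $Q_\mu=\diag(q^{\mu_1},\dots,q^{\mu_n})$, so that $\mu(\pm i)=\mu$. Exponents in the rows of a tableau denote repetition.

\begin{example}
For $\mu=(5,3,3,1)$, formula (\ref{ab}) gives $\alpha=(3,2)$ and $\beta=(1)$. By Theorem \ref{hornthm}(b), the real factors of $Q_\mu$ have partial multiplicities $(4,2)$, $(3,3)$ or $(3,2,1)$ at $i$, and all three occur.
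\end{example}

\begin{example}
For $\mu=(4,3,1)$, Horn's conditions allow $\nu=(2,2)$ and $\nu=(3,1)$. The first is attained by
$$G(x)=\begin{bmatrix}q^2&0&0\\0&xq&-1\\0&q&x\end{bmatrix}.$$
In any paired tableau, (T3) at the last column forces the first row to consist of ones. For weight $(3,1)$ the rows would therefore be $1111$, $112$, $2$, and this violates (T2). So every real factor of $Q_\mu$ has partial multiplicities $(2,2)$ at $i$. In contrast, $Q_\mu^2$ has a real factor with partial multiplicities $(6,2)$.
\end{example}

\begin{example}
Let $\mu=(15,10,8,7,2)$. The fillings with rows
$$1^{15},\ \ 1^32^7,\ \ 2^8,\ \ 2^33^4,\ \ 3^2\qquad\text{and}\qquad1^{15},\ \ 1^72^3,\ \ 2^73,\ \ 3^7,\ \ 3^2$$
are paired tableaux of weights $(9,9,3)$ and $(11,5,5)$. Consider their midpoint $(10,7,4)$. By (T3), the first row consists of ones and the second contains no $3$. Together with (T1), this forces the rows to be
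$$1^{15},\quad 1^52^5,\quad 2^a3^{8-a},\quad 2^{9-a}3^{a-2},\quad 3^2,\qquad 5\le a\le8.$$
Condition (T2) fails in each case. For $a=5$ and $a=6$, the $3$ in column $8$ has no partner. For $a=7$, the entry $2$ occurs once in each of columns $8,9,10$ and twice in column $7$. For $a=8$, the $3$ in column $1$ has no partner.

Hence $(10,7,4)\notin\FF(\mu)$. The Jordan structures of the real factors of $Q_\mu$ are therefore not the integer solutions of any system of linear inequalities.
\end{example}

\subsection{Computational Considerations}

Algorithm 1 presupposes exact arithmetic, since partial multiplicities are not stable under perturbation. Only finitely many Taylor coefficients of each $G_j$ are needed. Under the parity assumptions of Theorem \ref{hornthm}(b) or (c), deciding whether the required tableau exists amounts to testing whether $c^\mu_{\nu\nu}>0$, which is a linear programming problem by \cite{KT}. For mixed parities the search is finite, but we do not know whether it can be done in polynomial time.

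\end{document}
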